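# How slowly may a wavelet decay? Unconditional bases and periodic wavelet deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone, Kerkyacharian, Picard and Raimondo analyse their WaveD deconvolution method through the Temlyakov property, which they establish for wavelets decaying like $1/|x|$. We show that the method can fail at this decay, and that the true boundary is integrability.

If an orthonormal wavelet and its scaling function have a bounded, decreasing, integrable envelope, then the wavelet basis and its periodisation are unconditional in $L^p$ for all $1<p<\infty$. No smoothness is needed. For such pairs this removes the logarithmic moment condition of Wojtaszczyk (1999).

Conversely, under every non-integrable doubling envelope we construct a band-limited wavelet whose basis is unconditional only for $p=2$. For Besov balls and $L^p$ loss with $2\le p<\infty$, we determine, up to logarithms and whenever its exponent is positive, the slowest rate of WaveD over all wavelets of Meyer type. Our example attains it. This rate is polynomially slower than the usual one if $p>2$ or if the Besov integrability index is below 2. Over Hölder balls of order $s<1/2-1/p$, the risk of the example tends to infinity.

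*Key Words and Phrases.* Deconvolution, decoupling, maxiset, Meyer wavelet, Temlyakov property, unconditional basis.

## 1 Deconvolution with slowly decaying wavelets

Consider the observations

$$Y_n(dt)=f\star g(t)\,dt+n^{-1/2}W(dt),\qquad t\in T=[0,1],\tag{1}$$

where $f$ and $g$ are real and 1-periodic and $W$ is Gaussian white noise. The known kernel $g$ has degree of ill-posedness $\nu$. It may be ordinary smooth, or a box-car of badly approximable width, for which $\nu=3/2$.

The WaveD method of Johnstone, Kerkyacharian, Picard & Raimondo (2004), [JKPR] below, thresholds the empirical coefficients of $f$ in a periodised band-limited wavelet basis. Their maxiset theorem asks that the basis have the Temlyakov property. Their Theorem 2 provides this property on the line as soon as

$$|\phi(x)|+|\psi(x)|\le C/(1+|x|).\tag{2}$$

Our aim is to find how much decay the method really needs. For $f\in B^s_{\pi,r}(T)$ with $s>1/\pi$, and $L^p$ loss with $2\le p<\infty$, put

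$$c_n=\sqrt{\frac{\log n}{n}},\qquad b=\nu+\frac12,\qquad \delta=\frac12-\frac1p,\qquad s_*=s-\Big(\frac1\pi-\frac12\Big)_+,$$

$$\alpha_0=\min\Big\{\frac{s}{s+b},\ \frac{s-1/\pi+1/p}{s+b-1/\pi}\Big\},\qquad \alpha_1=\frac{s_*-\delta}{s_*+b}.\tag{3}$$

Suppose $\alpha_1>0$. Among the wavelets of Meyer type with a given doubling envelope $w$ (section 2.2), the slowest rate of WaveD is, up to logarithms,

$$c_n^{\alpha_0}\quad\text{if }\int_0^\infty w<\infty,\qquad\qquad c_n^{\alpha_1}\quad\text{if }\int_0^\infty w=\infty.\tag{4}$$

**Comments** 1. The first rate is that of [JKPR]. There is no intermediate regime: the envelope $1/(x\log^{1.01}x)$ guarantees the first rate, while $1/(x\log x)$ guarantees no better exponent than having no envelope at all.

2. The same criterion decides whether a doubling envelope forces unconditionality in $L^p$, $p\neq2$. Sufficiency is the harder half. It holds for every wavelet pair with an integrable envelope, whether band-limited or not, and even if discontinuous.

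3. Our example satisfies (2) and has the same multi-resolution spaces as the Meyer wavelet. For $p>2$ its periodisation has the Temlyakov property, yet the maxiset characterisation fails. The results of [JKPR] for the smooth Meyer wavelet are not affected.

Section 2 reviews earlier work and fixes notation. The example is built in section 3 and the results are stated in section 4. Section 5 contains the proofs, except for the sufficiency of an integrable envelope, which occupies section 6.

## 2 Motivations and preliminaries

### 2.1 Decay conditions in earlier work

The classical proof of unconditionality uses Calderón–Zygmund theory and needs both smoothness and decay, see Meyer (1990). Gripenberg (1993) dispensed with smoothness. The weakest envelope condition known to us is that of Wojtaszczyk (1999): $|\psi(x)|\le w(|x|)$, with $w$ bounded and decreasing and

$$\int_0^\infty w(x)\log(1+x)\,dx<\infty.\tag{5}$$

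His theorem does not assume a scaling function. Pompe (2002) treats biorthogonal systems in several variables. For pointwise convergence of the multi-resolution projections, an integrable envelope for $\phi$ is known to be enough, see Kelly, Kon & Raphael (1994).

On the negative side, Littman, McCarthy & Rivière (1968) constructed bounded multipliers with limited smoothness that are unbounded on $L^p$. Thresholding in the trigonometric system can lose a factor $N^{|1/2-1/p|}$ on $N$ terms, see Temlyakov (1998) and the related work of Córdoba & Fernández (1998). Our example brings both phenomena into a wavelet basis with prescribed decay.

### 2.2 Envelopes and periodised wavelets

Write $e(t)=\exp(2\pi it)$ and $\mathcal Ff(\xi)=\int f(x)e(-\xi x)dx$. Throughout, $\chi$ is a fixed even $C^\infty$ function with $0\le\chi\le1$, equal to 1 on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$.

A *pair* $(\phi,\psi)$ consists of a real orthonormal scaling function of a multi-resolution analysis $(V_j)$ and an associated real wavelet. We put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ and $I_{j,k}=[k2^{-j},(k+1)2^{-j})$.

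- An *envelope* is a non-increasing function $w:[0,\infty)\to(0,\infty)$. It is *doubling* if $w(2x)\ge cw(x)$ for some $c>0$.
- The pair *has envelope* $w$ if $|\phi(x)|+|\psi(x)|\le Cw(|x|)$ for some $C$.
- The pair is of *Meyer type* if $\mathcal F\phi$ and $\mathcal F\psi$ are continuous and supported in $\{|\xi|\le2/3\}$ and $\{1/3\le|\xi|\le4/3\}$ respectively.

The periodised wavelets are $\Psi_{j,k}=\sum_l\psi_{j,k}(\cdot+l)$, for $j\ge0$ and $0\le k<2^j$. With an integrable envelope, the series converges absolutely. For a pair of Meyer type, it is Fejér summable to the trigonometric polynomial with coefficients

$$\Psi^{j,k}_l=2^{-j/2}\,\mathcal F\psi(l2^{-j})\,e(-lk2^{-j}).$$

In both cases the constant 1 and the $\Psi_{j,k}$ form an orthonormal basis of $L^2(T)$. The first case is standard. In the second, continuity makes the wavelet identities

$$\sum_{l}\mathcal F\psi(\xi+l)\overline{\mathcal F\psi(2^j(\xi+l))}=1_{\{j=0\}}\quad(j\ge0),\qquad\sum_{j\in\mathbb Z}|\mathcal F\psi(2^j\xi)|^2=1\quad(\xi\ne0)\tag{6}$$

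hold at every point. They give orthonormality and completeness respectively.

### 2.3 Wavelet shrinkage

Let $g_l$ and $y_l$ be the Fourier coefficients of $g$ and $Y_n$. Put

$$C_j=\{l:2^j/3<|l|<2^{j+2}/3\},\qquad \tau_j^2=|C_j|^{-1}\sum_{l\in C_j}|g_l|^{-2}.$$

Our assumption on the kernel is the following.

**(A)** No $g_l$ vanishes, and $\tau_j\asymp2^{j\nu}$ for some $\nu\ge0$.

[JKPR] verify this growth for ordinary smooth kernels and for badly approximable box-cars. For a pair of Meyer type, the WaveD estimator is

$$\hat f=\frac{y_0}{g_0}+\sum_{j=0}^{j_1}\sum_k\hat\beta_{j,k}1_{\{|\hat\beta_{j,k}|\ge\lambda_j\}}\Psi_{j,k},\qquad\hat\beta_{j,k}=\sum_l\frac{y_l}{g_l}\overline{\Psi_l^{j,k}},$$

with $\lambda_j=\eta\tau_jc_n$ and $2^{j_1}\asymp c_n^{-1/b}$. Each $\hat\beta_{j,k}$ is Gaussian with mean $\beta_{j,k}=\langle f,\Psi_{j,k}\rangle$. Since $|\mathcal F\psi|\le1$, its variance satisfies $\sigma_j^2\lesssim\tau_j^2/n$. We study

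$$R_n=\sup\big\{(\mathbb E\|\hat f-f\|_p^p)^{1/p}:\ \|f\|_{B^s_{\pi,r}(T)}\le1\big\}.$$

The Besov norm is the usual one and does not depend on the pair.

## 3 A wavelet with an irregular phase

### 3.1 Construction

Let $w$ be a doubling envelope with $\int_0^\infty w=\infty$. The envelope $\min\{w(x),1/(1+x)\}$ is again doubling, and it is non-integrable by Cauchy condensation. So we may assume $w(x)\le1/(1+x)$. Put

$$v_m=2^m\{w(2^m)-w(2^{m+1})\}\in[0,1].$$

Summation by parts gives $\sum_mv_m=\infty$.

Consider the indices $(j,l)$ with $j\ge2$, $l$ odd and $0<l<2^{j-1}$. As $\sum v_m$ diverges, we can assign to them pairwise disjoint finite sets $\mathcal N_{j,l}\subset\{j,j+1,\dots\}$, and numbers $0\le t_m\le v_m$, such that $\sum_{m\in\mathcal N_{j,l}}t_m=j^{-2}$. Given signs $\zeta_{j,l}=\pm1$, define for $m\in\mathcal N_{j,l}$

$$\theta_m(\xi)=\zeta_{j,l}\,t_m\sum_{k\in\mathbb Z}\Big\{\chi\big(2^m(\xi-k-l2^{-j})\big)-\chi\big(2^m(\xi-k+l2^{-j})\big)\Big\}.$$

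Put $\theta_m=0$ for all other $m$.

Call the terms belonging to a given $j$ *stage $j$*. The sum of their moduli is at most $j^{-2}$. Their sum equals $\zeta_{j,l}j^{-2}$ at $l2^{-j}$, and it vanishes on $2^{-(j-1)}\mathbb Z$. Hence $\theta=\sum_m\theta_m$ is continuous, odd and 1-periodic, with $|\theta|<0.65$.

Let $(\phi^0,\psi^0)$ be a Meyer pair in the Schwartz class, and define

$$\phi=\phi^0,\qquad\mathcal F\psi=e^{i\theta}\,\mathcal F\psi^0.\tag{7}$$

As is well known, a unimodular periodic factor yields another wavelet for the same multi-resolution analysis. Thus (7) is a pair of Meyer type.

### 3.2 Choice of the signs

Let $N=2^j$. The systems $(\Psi_{j,k})_k$ and $(\Psi^0_{j,k})_k$ span the same space, and by (6)

$$\Psi^0_{j,0}=\sum_{k=0}^{N-1}\gamma_k\Psi_{j,k},\qquad\gamma_k=\frac1N\sum_{l=0}^{N-1}e^{-i\theta(l/N)}e(lk/N),\qquad\sum_k\gamma_k^2=1.$$

The vector $\gamma$ depends only on stages $2,\dots,j$. In section 5 we choose the signs, one stage at a time, so that

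$$\sum_k\min(\gamma_k^2,1/N)\ge cj^{-4}\qquad\text{for all }j\ge2.\tag{8}$$

So a non-negligible part of a single Meyer wavelet is spread over the whole level. From now on, (7) refers to this choice.

## 4 Asymptotic theory

### 4.1 Two rates of convergence

**Proposition 1.** *Assume (A). Let $2\le p<\infty$, $1\le\pi,r\le\infty$ and $s>1/\pi$. Fix $\eta>0$, large enough in (a) and (b). The following hold for all large $n$.*

*(a) For every pair of Meyer type with an integrable envelope, $R_n\le Cc_n^{\alpha_0}$. An extra factor $\log n$ is allowed when $s=b(p/\pi-1)$.*

*(b) For every pair of Meyer type, $R_n\le Cc_n^{\alpha_1}$, provided $\alpha_1>0$.*

*(c) For every non-integrable doubling envelope $w$, the pair (7) has envelope $w$, satisfies (2), and has*

$$R_n\ge c\,c_n^{\alpha_1}(\log n)^{-6}.$$

*(d) Let $p=2$, $\pi<2$ and $|g_l|\asymp(1+|l|)^{-\nu}$. In the basis given by (7), consider any estimator whose $(j,k)$th coefficient is a function of $\hat\beta_{j,k}$ alone. Its maximal root risk over the ball is at least $c\,n^{-\alpha_1/2}(\log n)^{-4}$.*

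**Remarks** 1. Part (a) is included for comparison. The number $p\alpha_0$ is the exponent in (23)–(24) of [JKPR], read as a power of $c_n$ as in their Theorem 1.

2. We have $\alpha_1<\alpha_0$ unless $p=2\le\pi$. For the box-car with $p=4$, $\pi=\infty$ and $s=1$, the exponent falls from $1/3$ to $1/4$. If $\pi=\infty$ and $s<1/2-1/p$, then $\alpha_1<0$ and $R_n\to\infty$.

3. In the setting of (d), a linear projection already attains $n^{-\alpha_1/2}$. No coordinatewise rule in this basis restores the polynomial advantage of non-linear estimation.

### 4.2 Unconditional bases and the Maxiset approach

**Theorem 1.** *(a) Let $(\phi,\psi)$ be any pair with an integrable envelope, and let $1<p<\infty$. Then $(\psi_{j,k})$ is an unconditional basis of $L^p(\mathbb R)$, and*

$$\Big\|\sum\beta_{j,k}\psi_{j,k}\Big\|_p\asymp\Big\|\Big(\sum2^j|\beta_{j,k}|^21_{I_{j,k}}\Big)^{1/2}\Big\|_p.\tag{9}$$

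*The same holds in $L^p(T)$ for the $\Psi_{j,k}$, with the constant 1 added to the basis.*

*(b) For every non-integrable doubling envelope $w$, the pair (7) has envelope $w$ and its periodising series converge everywhere as symmetric sums. For no $p\in(1,\infty)\setminus\{2\}$ does it give an unconditional basis of $L^p(\mathbb R)$ or of $L^p(T)$.*

Let $\mu\{(j,k)\}=\|\tau_j\Psi_{j,k}\|_p^p$. Theorem 1 of [JKPR] describes the functions with $\mathbb E\|\hat f-f\|_p^p=O(c_n^{p-q})$ by the two conditions

$$\sup_{\lambda>0}\lambda^q\mu\{|\beta_{j,k}|>\tau_j\lambda\}<\infty,\qquad\Big\|\sum_{j>j_1}\sum_k\beta_{j,k}\Psi_{j,k}\Big\|_p^p=O(c_n^{p-q}).\tag{10}$$

Its hypothesis on the basis is the Temlyakov property: uniformly over finite index sets $\Lambda$,

$$\int_T\Big(\sum_\Lambda|\tau_j\Psi_{j,k}|^2\Big)^{p/2}\asymp\mu(\Lambda).\tag{11}$$

**Corollary 1.** *Assume (A), and let $2<p<\infty$, $s>0$ and $q=pb/(s+b)$. The pair (7) satisfies (11). Nevertheless, for each $\eta>0$ some $f\in B^s_{\infty,\infty}(T)$ satisfies (10) while $\mathbb E\|\hat f-f\|_p^p$ is not $O(c_n^{p-q})$.*

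**Remarks** 1. The maxiset theory of Kerkyacharian & Picard (2000) also uses unconditionality, which is tacit in [JKPR]. Corollary 1 shows that it cannot be omitted, even for band-limited wavelets. Theorem 1 identifies the doubling envelopes that make it automatic.

2. Theorem 1(a) covers envelopes such as $1/(x\log^ax)$ with $1<a\le2$, for which (5) fails. We make no claim for wavelets that lack a scaling function with an integrable envelope.

## 5 Proofs

**Outline.** Theorem 1(a) is proved in section 6. The remaining statements follow from these claims.

(C1): For any signs, the pair (7) has envelope $w$ and its periodising series converge.

(C2): The signs can be chosen so that (8) holds.

(C3): Parts (a) and (b) of Proposition 1 hold.

(C4): Inequality (8) implies the lower bounds (c) and (d).

(C5): Inequality (8) excludes unconditionality for $p\ne2$.

(C6): Corollary 1 holds.

*Proof.* (C1): By doubling, there is $D$ with $w(y)\lesssim(x/y)^Dw(x)$ for $1\le y\le x$. In particular, Schwartz functions are $O(w(|x|))$.

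Let $\Theta_m=\sum_{m'\le m}\theta_{m'}$ and $u_m=e^{i\Theta_{m-1}}(e^{i\theta_m}-1)$, so that $e^{i\theta}=1+\sum_mu_m$ uniformly. For $k\ge1$ we have $|\Theta_m^{(k)}|\le C_k2^{mk}$. Hence $|u_m^{(k)}|\le C_kv_m2^{mk}$ for $k\ge0$. The support of $u_m$ has measure $O(2^{-m})$ per period, so integration by parts gives

$$|\mathcal F^{-1}(u_m\mathcal F\psi^0)(x)|\lesssim v_m2^{-m}(1+2^{-m}|x|)^{-D-1}.$$

The terms with $2^m>|x|$ sum to at most $w(|x|)$, by telescoping. Each term with $2^m\le|x|$ is $\lesssim w(2^m)(2^m/|x|)^{D+1}\lesssim w(|x|)\,2^m/|x|$. Therefore $|\psi(x)|\lesssim w(|x|)\le1/(1+|x|)$.

The periodising series are Fejér summable and have terms $O(1/|l|)$. They converge by Hardy's Tauberian theorem. □

*Proof.* (C2): Fix the earlier stages, put $\varepsilon=j^{-2}\le1/4$, and draw the signs of stage $j$ independently and uniformly. For odd $l\in(0,N/2)$,

$$e^{-i\theta(l/N)}=z_l(\cos\varepsilon-i\zeta_{j,l}\sin\varepsilon),$$

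with $z_l$ fixed and $|z_l|=1$. Pairing $l$ with $N-l$, we get $\gamma_k=d_k+X_k$, where $d_k$ is not random and

$$X_k=\frac{2\sin\varepsilon}N\sum_l\zeta_{j,l}\,\mathrm{Im}\{z_le(lk/N)\}.$$

The sum has $N/4$ terms, and $\sum_k\mathrm{Im}\{z_le(lk/N)\}^2=N/2$. Thus

$$\mathbb EX_k^2\le\frac{\varepsilon^2}N,\qquad\sum_k\mathbb EX_k^2=\frac{\sin^2\varepsilon}2,\qquad\mathbb EX_k^4\le3(\mathbb EX_k^2)^2.$$

By the symmetry of $X_k$ and the inequality $\min(x,1/N)\ge x-Nx^2$,

$$\mathbb E\min(\gamma_k^2,1/N)\ge\tfrac12\mathbb E\min(X_k^2,1/N)\ge\tfrac12(1-3\varepsilon^2)\,\mathbb EX_k^2.$$

Summing over $k$ shows that some choice of signs gives (8). □

We record two consequences. Put $K_j=\{k:|\gamma_k|\le C_0j^2N^{-1/2}\}$. At most $N/(C_0^2j^4)$ indices lie outside $K_j$, and $\min(\gamma_k^2,1/N)\le|\gamma_k|N^{-1/2}$. So, for a large constant $C_0$,

$$\sum_{k\in K_j}\gamma_k^2\gtrsim j^{-4},\qquad\sum_k|\gamma_k|\gtrsim N^{1/2}j^{-4}.\tag{12}$$

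Also, since the two orthonormal systems span the same space,

$$\sum_k\Psi_{j,k}^2=\sum_k(\Psi^0_{j,k})^2\lesssim N.\tag{13}$$

*Proof.* (C3): Let $\Omega$ be the event that $|\hat\beta_{j,k}-\beta_{j,k}|\le\lambda_j/2$ for all $j\le j_1$ and all $k$. Then $P(\Omega^c)\lesssim n^{1-c\eta^2}$. The error in a thresholded coefficient is always at most $\lambda_j+|\hat\beta_{j,k}-\beta_{j,k}|$. Hence the $2p$th moment of the loss grows at most polynomially in $n$, and $\Omega^c$ is negligible for large $\eta$, by Cauchy–Schwarz.

On $\Omega$ the coefficient error is at most $\frac32\min(|\beta_{j,k}|,\lambda_j)$ for $j\le j_1$. For $j>j_1$ it is $|\beta_{j,k}|$. Let $e_j$ be the $L^p$ norm of the error at level $j$. Put $L_j=c_n2^{jb}\asymp2^{j/2}\lambda_j$, and note that $L_j\gtrsim1$ for $j>j_1$.

For (b), the embedding $B^s_{\pi,r}\subset B^{s_*}_{2,\infty}$ gives $\|\beta_{j,\cdot}\|_2\lesssim2^{-js_*}$. By Nikolskii's inequality, for all $j$,

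$$e_j\lesssim2^{j\delta}\min(L_j,2^{-js_*}).$$

When $s_*>\delta$, these bounds sum to $O(c_n^{\alpha_1})$.

For (a), an integrable envelope gives $\sum_k|\Psi_{j,k}|\lesssim2^{j/2}$ and $\|\Psi_{j,k}\|_1\lesssim2^{-j/2}$. Also $\beta_{j,k}=\langle f_j,\Psi_{j,k}\rangle$ for a smooth Littlewood–Paley piece $f_j$ with $\|f_j\|_\pi\lesssim2^{-js}$. Hölder's inequality yields

$$\Big\|\sum_kx_k\Psi_{j,k}\Big\|_p\lesssim2^{j\delta}\|x\|_p,\qquad\|\beta_{j,\cdot}\|_\pi\lesssim2^{-j(s+1/2-1/\pi)}.$$

In particular $|\beta_{j,k}|\lesssim\lambda_j$ for $j>j_1$. If $\pi\ge p$, we obtain $e_j\lesssim\min(L_j,2^{-js})$, which sums to $O(c_n^{s/(s+b)})$. If $\pi<p$, we obtain

$$e_j\lesssim\min\big\{L_j,\ L_j^{1-\pi/p}2^{-js\pi/p},\ 2^{-j(s-1/\pi+1/p)}\big\}.$$

For $s>b(p/\pi-1)$ the middle term decreases geometrically, and we use the first two terms. For $s<b(p/\pi-1)$ it increases geometrically, and we use the last two. Either way the sum is $O(c_n^{\alpha_0})$. At equality the middle term is $c_n^{\alpha_0}$, and it is needed for $O(\log n)$ levels. □

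*Proof.* (C4): Fix $2\le j\le j_1$ and write $\lambda=\lambda_j$. For $X\sim N(\beta,\sigma_j^2)$, let $h(\beta)=\mathbb E[X1_{\{|X|<\lambda\}}]$. This function is odd, and non-negative for $\beta\ge0$. If $\varphi$ is the $N(0,\sigma_j^2)$ density, then

$$h'(\beta)=P(|X|<\lambda)-\lambda\{\varphi(\lambda-\beta)+\varphi(\lambda+\beta)\}.$$

Since $\lambda/\sigma_j\gtrsim\sqrt{\log n}$, for large $n$ we have $h(\beta)\ge\beta/2$ on $[0,\lambda/2]$, and also $h(2\lambda)=o(\lambda)$.

Let $p'$ be conjugate to $p$. As $\|\Psi^0_{j,0}\|_{p'}\lesssim N^{-\delta}$,

$$\mathbb E\|\hat f-f\|_p\gtrsim N^\delta\,\mathbb E\langle f-\hat f,\Psi^0_{j,0}\rangle=N^\delta\sum_k\gamma_kh(\beta_{j,k}).\tag{14}$$

Only marginal laws enter (14), so correlations between coefficients play no role. In both cases below, $j\asymp\log n$ and $j\le j_1$ for large $n$.

*Case $\pi\le2$.* Take $f=A\Psi^0_{j,0}$ with $A=cN^{-s_*}$. This lies in the unit ball, and $\beta_{j,k}=A\gamma_k$. Let $j\ge2$ be the smallest level with $AC_0j^2N^{-1/2}\le\lambda_j/2$, so that $N^{s_*+b}\asymp j^2/c_n$. All terms in (14) are non-negative. By (12), those with $k\in K_j$ give

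$$R_n\gtrsim N^{\delta-s_*}j^{-4}\asymp(c_n/j^2)^{\alpha_1}j^{-4}\ge c_n^{\alpha_1}j^{-6}.$$

*Case $\pi>2$.* Let $U_k$ be independent, equal to $1/2$ with probability $4/5$ and to $-2$ with probability $1/5$. They have mean zero. Put

$$f=\lambda\sum_k\mathrm{sign}(\gamma_k)\,U_k\Psi_{j,k}.$$

This is a trigonometric polynomial of degree $O(N)$, so its supremum is controlled by its values on a grid of $O(N)$ points. By (13) and Hoeffding's inequality, $\|f\|_\infty\le C\lambda\sqrt{Nj}$ with probability at least $0.9$. By Markov's inequality, the indices with $U_k=1/2$ carry at least half of $\sum|\gamma_k|$ with probability at least $0.6$.

Fix an outcome with both properties. Then

$$\|f\|_{B^s_{\pi,r}}\le C_1N^{s+b}c_n\sqrt j,\qquad\sum_k\gamma_kh(\beta_{j,k})\ge\{1/8-o(1)\}\lambda\sum_k|\gamma_k|.$$

Choose the largest $j$ for which the first bound is at most 1. By (12), (14) and $\alpha_1>-1$,

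$$R_n\gtrsim N^{\delta-s}j^{-9/2}\asymp(c_n\sqrt j)^{\alpha_1}j^{-9/2}\ge c_n^{\alpha_1}j^{-5}.$$

This proves (c).

For (d), we have $\sigma_j\asymp N^\nu n^{-1/2}$. Use the function $f$ of the first case, at the smallest level with $AC_0j^2N^{-1/2}\le\sigma_j$. Then $N^{s_*+b}\asymp j^2\sqrt n$. When $|\beta|\le\sigma_j$, the quadratic risks of any scalar rule at the means $0$ and $\beta$ add up to at least $c\beta^2$. So the squared $L^2$ risks at $0$ and at $f$ add up to at least $cA^2\sum_{K_j}\gamma_k^2\gtrsim N^{-2s_*}j^{-4}$. This gives (d). □

*Proof.* (C5): An orthonormal basis is its own dual system, so it suffices to treat $p>2$.

On $T$, unconditionality, Khintchine's inequality and (13) would give $\|\sum_k\mathrm{sign}(\gamma_k)\Psi_{j,k}\|_p\lesssim N^{1/2}$. But pairing with $\Psi^0_{j,0}$ and using (12) shows that this norm is $\gtrsim N^{1/2+\delta}j^{-4}$.

On $\mathbb R$, the sum $\sum_k\psi(\cdot-k)^2$ is bounded. Unconditionality and Jensen's inequality would therefore give

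$$\Big\|\sum_kx_k\psi(\cdot-k)\Big\|_p\lesssim\Big\|\Big(\sum_k|x_k|^2\psi(\cdot-k)^2\Big)^{1/2}\Big\|_p\lesssim\|x\|_p.$$

Taking inner products with the $\psi^0(\cdot-k)$ shows that $e^{i\theta}$ is a Fourier multiplier of $\ell^p(\mathbb Z)$. Since it is continuous, its restriction to $N^{-1}\mathbb Z$ is a multiplier of $\ell^p(\mathbb Z/N\mathbb Z)$ with no larger norm. This is the restriction argument of de Leeuw (1965): test on $L$ periods of two $N$-periodic sequences, let $L\to\infty$, and use Fejér's theorem.

Applying the adjoint to a unit coordinate vector gives $\|\gamma\|_{p'}\lesssim1$. This contradicts $\|\gamma\|_{p'}\ge N^{-1/p}\|\gamma\|_1\gtrsim N^\delta j^{-4}$. □

*Proof.* (C6): We have $\gamma_0\ge\cos0.65$. Pairing with $\Psi^0_{j,k}$ and using Nikolskii's inequality, we get $\|\Psi_{j,k}\|_p\asymp2^{j\delta}$.

Put $\rho_j=2^j\tau_j^2\asymp2^{2jb}$ and $S_j=2^{-j}\sum_{k:(j,k)\in\Lambda}\Psi_{j,k}^2$. By (13), $S_j\lesssim1$. At any point, the levels with $\rho_j\le cZ$ contribute at most half of $Z=\sum_j\rho_jS_j$, if $c$ is small. Hence $Z^{p/2}\lesssim\sum_j\rho_j^{p/2}S_j$. Integration gives the upper bound in (11). The lower bound is automatic for $p\ge2$.

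Now take the functions from the second case of (C4), with $\pi=\infty$, along a sequence $n_i\to\infty$ whose levels differ by at least 3. Their sum $f$ lies in $B^s_{\infty,\infty}$ and has $|\beta_{j,k}|\lesssim2^{-j(s+1/2)}$. Therefore

$$\mu\{|\beta_{j,k}|>\tau_j\lambda\}\lesssim\sum_{j:\,2^{j(s+b)}\lesssim1/\lambda}2^{jbp}\lesssim\lambda^{-q}.$$

The second quantity in (10) is $O(2^{-j_1sp})$, hence $O(c_n^{p-q})$.

The right side of (14) involves only one level. So $\mathbb E\|\hat f-f\|_p\gtrsim c_n^{\alpha_1}(\log n)^{-5}$ along $(n_i)$, where $\alpha_1=(s-\delta)/(s+b)<1-q/p$. □

## 6 Appendix: integrable envelopes

We prove Theorem 1(a). Adding the tails of $\psi$ in absolute value over all scales leads to (5), so we proceed differently. We split a function of $V_j$ into a band-limited part and a small remainder. The remainder is regrouped into functions of the same kind at finer levels, and the splitting is repeated. Martingale inequalities make the cost of regrouping independent of the number of levels skipped at each step.

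In this section functions may be complex-valued, and the letters $a,m,n,q,r$ have new meanings.

### 6.1 Notation and tools

Fix $1<p<\infty$ and a finite $q>\max(p,2)$. For a family of functions, write

$$[\![f_\alpha]\!]=\Big\|\Big(\sum_\alpha|f_\alpha|^2\Big)^{1/2}\Big\|_p,$$

where the sum runs over all free indices.

Let $M=2^H\ge8$, with $H$ an integer. **Constants do not depend on $M$ until it is fixed in Lemma 4.** Put

$$\mathcal V_i=V_{Hi},\qquad d_i(\xi)=\mathrm{dist}(\xi,M^i\mathbb Z),\qquad A_n=[M^{n-1}/2,\ M^{n+1}/4].$$

Each $f\in\mathcal V_i$ has the form $\sum_kc(k)\phi(M^i\cdot-k)$ with $c\in\ell^2$. We call $c$ its coefficient sequence, and write

$$\tilde c(u)=\sum_kc(k)e(-ku),\qquad\mathrm{st}_ic(x)=c(\lfloor M^ix\rfloor).$$

Bounded $M^i$-periodic Fourier multipliers map $\mathcal V_i$ into itself. We use four known results.

**(T1)** *Fefferman & Stein (1971).* Let $\mathcal M$ be the Hardy–Littlewood maximal operator and $\mathcal M_tf=(\mathcal M|f|^t)^{1/t}$. Then $[\![\mathcal M_tf_\alpha]\!]\lesssim[\![f_\alpha]\!]$ for $1\le t<\min(p,2)$.

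**(T2)** *Littlewood–Paley.* Let $P_n$ be the Fourier projection on $\{|\xi|\in A_n\}$. Then $[\![P_nf_\alpha]\!]\lesssim[\![f_\alpha]\!]$. If $P_nf_{\alpha,n}=f_{\alpha,n}$, then $[\![\sum_nf_{\alpha,n}]\!]\lesssim[\![f_{\alpha,n}]\!]$.

The constants in (T2) are uniform in $M$. Indeed, for $n$ of one parity the $A_n$ are disjoint unions of dyadic intervals, so the operators $\sum\pm P_n$ are uniformly bounded on $L^p$. Randomisation and duality give the two inequalities.

**(T3)** *Burkholder (1966).* The square function of a finite martingale has $L^q$ norm at most $C_q$ times that of its terminal value.

**(T4)** *Hitczenko (1988), extending Zinn (1985).* Let $(X_i)$ and $(X_i')$ be non-negative sequences adapted to a filtration $(\mathcal G_i)$. Suppose that $X_i$ and $X_i'$ have the same conditional law given $\mathcal G_{i-1}$, for every $i$. Then $\mathbb E(\sum X_i)^t\le C_t\,\mathbb E(\sum X_i')^t$ for $0<t<\infty$.

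Let $D_0=[-1,1]$ and $D_t=\{2^{t-1}<|x|\le2^t\}$ for $t\ge1$. Define

$$\|\rho\|_*=\sum_{t\ge0}2^{t/q'}\|\rho\|_{L^q(D_t)}.$$

This norm is finite for functions with an integrable envelope. By Hölder's inequality, translation by $y$ has norm $O(1+|y|)$. Continuous compactly supported functions are dense, so translation is strongly continuous. Consequently, Schwartz approximate identities converge in this norm.

Finally, define $\kappa$ by $\mathcal F\kappa(\xi)=\chi(\xi/2)$.

**Lemma 1.** *For any levels $i_\alpha$ and sequences $c_\alpha\in\ell^2$,*

$$\Big[\!\Big[\sum_k|c_\alpha(k)\rho(M^{i_\alpha}\cdot-k)|\Big]\!\Big]\lesssim\|\rho\|_*\,[\![\mathrm{st}_{i_\alpha}c_\alpha]\!].\tag{15}$$

*Suppose that $\rho=\phi$, or that $\rho=\kappa$ and every $\tilde c_\alpha$ is supported in $[-1/4,1/4]+\mathbb Z$. Then*

$$\Big[\!\Big[\sum_kc_\alpha(k)\rho(M^{i_\alpha}\cdot-k)\Big]\!\Big]\asymp[\![\mathrm{st}_{i_\alpha}c_\alpha]\!].\tag{16}$$

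*Proof.* Hölder's inequality on each $k+D_t$ gives

$$\int|\rho(x-k)v(x)|\,dx\lesssim\|\rho\|_*\inf_{[k,k+1)}\mathcal M_{q'}v.$$

After rescaling and summing over $k$,

$$\int\sum_k|c(k)\rho(M^ix-k)v(x)|\,dx\lesssim\|\rho\|_*\int|\mathrm{st}_ic|\,\mathcal M_{q'}v.$$

Since $q'<\min(p',2)$, duality and (T1) in $L^{p'}$ prove (15).

In both cases of (16), the function $f=\sum_kc(k)\rho(M^i\cdot-k)$ satisfies $c(k)=M^i\int f(x)\rho(M^ix-k)dx$. As $\rho$ has an integrable envelope, $|\mathrm{st}_ic|\lesssim\mathcal Mf$. Now apply (T1). □

### 6.2 Splitting off the high frequencies

For $i\ge a$, let $R_{a,i}$ be the operator with Fourier multiplier

$$\sum_{l\in\mathbb Z}\chi\big((\xi-lM^i)/M^a\big).$$

Let $R_{a,\infty}$ have multiplier $\chi(\xi/M^a)$. Put $R_{a,a-1}=\mathrm{Id}$ and $E_{a,i}=R_{a,i-1}-R_{a,i}$. Then, strongly in $L^2$,

$$\mathrm{Id}=R_{a,\infty}+\sum_{i\ge a}E_{a,i},\qquad\text{and}\qquad|R_{a,\infty}f|\lesssim\mathcal Mf.\tag{17}$$

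Introduce the spaces

$$\mathcal H_i=\{h\in\mathcal V_i:\ \mathcal Fh=0\text{ on }\{d_i<M^{i-1}/2\}\}.$$

The multiplier of $E_{a,i}$ is $M^i$-periodic. For $i=a$ it vanishes on $\{d_a\le M^a/8\}$. For $i>a$ it is supported within $M^a/4$ of $M^{i-1}\mathbb Z\setminus M^i\mathbb Z$. Since $\mathcal V_a\subset\mathcal V_i$, it follows that

$$E_{a,i}\mathcal V_a\subset\mathcal H_i\quad(i\ge a),\qquad\operatorname{supp}\mathcal F(E_{a,i}f)\subset\{d_{i-1}\le M^a/4\}\quad(i>a).\tag{18}$$

**Lemma 2.** *There are numbers $\epsilon_M$, tending to $0$ as $M\to\infty$, such that for any $f_\alpha\in\mathcal V_{j_\alpha}$*

$$[\![E_{j_\alpha,i}f_\alpha]\!]\lesssim[\![f_\alpha]\!],\qquad[\![E_{j_\alpha+1,i}f_\alpha]\!]\le\epsilon_M[\![f_\alpha]\!].$$

*On the left sides the sums run over both $\alpha$ and $i$.*

*Proof.* Put $S_a\rho=(\sum_{i\ge a}|E_{a,i}\rho|^2)^{1/2}$. We have

$$E_{j+a,j+i}\{\phi(M^j\cdot-k)\}=(E_{a,i}\phi)(M^j\cdot-k).$$

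By Minkowski's inequality and Lemma 1, it is enough to show that $\|S_0\phi\|_*\lesssim1$ and $\|S_1\phi\|_*\to0$.

We use the observation, going back to Jessen (1934), that Riemann sums over nested grids form a reverse martingale. Let $\mathbb E_i$ be conditional expectation on $T$ onto the $M^{-i}$-periodic functions. By (T3), the map

$$\Gamma F=(F,\ \mathbb E_0F-\mathbb E_1F,\ \mathbb E_1F-\mathbb E_2F,\dots)$$

is bounded from $L^q(T)$ to $L^q(T;\ell^2)$, uniformly in $M$.

Let $K=\mathcal F^{-1}\chi$ and $F_z(y)=\sum_lK(z-y-l)\rho(y+l)$. Poisson summation gives $R_{0,i}\rho(x)=(\mathbb E_iF_x)(x)$ for $i\ge0$. Hence, for $x$ in a unit interval $I$,

$$S_0\rho(x)\le|\rho(x)|+|(\Gamma F_x)(x)|\le|\rho(x)|+\int_I\big\{|(\Gamma F_z)(x)|+|(\Gamma\partial_zF_z)(x)|\big\}dz.$$

The rapid decay of $K$ and $K'$ now gives

$$\|S_0\rho\|_{L^q(I)}\lesssim\sum_l(1+|l|)^{-3}\|\rho(\cdot+l)\|_{L^q(I)}.$$

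By dilation, the same bound holds for $S_1$, with intervals of length $1/M$ and shifts $l/M$. Each $D_t$ is a union of such intervals. So Minkowski's inequality and the translation bound yield $\|S_a\rho\|_*\lesssim\|\rho\|_*$ for $a=0,1$.

Finally, the multipliers of all the $E_{1,i}$ vanish on $\{|\xi|\le M/8\}$. With $K_M(x)=(M/2)K(Mx/2)$, we therefore have $S_1\phi=S_1(\phi-K_M\star\phi)$. Since $\|\phi-K_M\star\phi\|_*\to0$, the lemma follows. □

### 6.3 Regrouping and iteration

**Lemma 3.** *Let $(g_{i,n})_{n\le i-2}$ be a finite family with $g_{i,n}\in\mathcal V_i$ and $\operatorname{supp}\mathcal Fg_{i,n}\subset\{d_{i-1}\in A_n\}$. Then*

$$\Big[\!\Big[\sum_ng_{i,n}\Big]\!\Big]\lesssim[\![g_{i,n}]\!].$$

*Proof.* For a sequence $c$ and $y\in\{0,\dots,M-1\}$, put $c^y(l)=c(Ml+y)$. Let $(y_i)$ be independent and uniform on this set. We claim that, for any finite family $(c_{i,\alpha})$,

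$$[\![\mathrm{st}_ic_{i,\alpha}]\!]^p\asymp\mathbb E\,[\![\mathrm{st}_{i-1}c_{i,\alpha}^{y_i}]\!]^p.\tag{19}$$

Let $i_0$ be the lowest level present. Take $x$ uniform on an $M$-adic interval of length $M^{1-i_0}$, independent of $(y_i)$. Let $\mathcal G_i$ be generated by $\lfloor M^ix\rfloor$ and $(y_{i'})_{i'\le i}$. The adapted variables

$$X_i=\sum_\alpha|c_{i,\alpha}(\lfloor M^ix\rfloor)|^2,\qquad X_i'=\sum_\alpha|c_{i,\alpha}(M\lfloor M^{i-1}x\rfloor+y_i)|^2$$

have the same law given $\mathcal G_{i-1}$. Apply (T4) in both directions with $t=p/2$, and add over the intervals. This proves (19).

Now let $c_{i,n}$ be the coefficient sequence of $g_{i,n}$. The set $\{d_{i-1}\in A_n\}$ is $M^i$-periodic and the translates of $\phi$ are orthonormal. So $\tilde c_{i,n}(\xi/M^i)$ is supported in this set.

The transform of $c^y_{i,n}$ at $u$ is a linear combination of the values $\tilde c_{i,n}((u+l)/M)$, $0\le l<M$. It therefore vanishes unless $M^{i-1}\mathrm{dist}(u,\mathbb Z)\in A_n$. As $n\le i-2$, this forces $\mathrm{dist}(u,\mathbb Z)\le1/4$. Thus the functions

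$$G_{i,n}=\sum_lc^{y_i}_{i,n}(l)\,\kappa(M^{i-1}\cdot-l)$$

satisfy $P_nG_{i,n}=G_{i,n}$. For every fixed $(y_i)$, (16) and (T2) give

$$\Big[\!\Big[\sum_n\mathrm{st}_{i-1}c^{y_i}_{i,n}\Big]\!\Big]\asymp\Big[\!\Big[\sum_nG_{i,n}\Big]\!\Big]\lesssim[\![G_{i,n}]\!]\asymp[\![\mathrm{st}_{i-1}c^{y_i}_{i,n}]\!].$$

Take $p$th moments, and apply (19) and (16) at both ends. □

**Lemma 4.** *If $M$ is large enough, every finite family $h=(h_j)$ with $h_j\in\mathcal H_j$ satisfies $\|\sum_jh_j\|_p\lesssim[\![h_j]\!]$.*

*Proof.* Let $v$ be a Schwartz function with compactly supported Fourier transform. Then $v$ is orthogonal to $\mathcal H_i$ for all $i$ above some $i_1$. Define a new finite family by

$$(Bh)_i=\sum_{j<i}E_{j+1,i}h_j\quad(i\le i_1),\qquad(Bh)_i=0\quad(i>i_1).$$

By (18), $(Bh)_i\in\mathcal H_i$. By (17),

$$\sum_j\langle h_j,v\rangle=\Big\langle\sum_jR_{j+1,\infty}h_j,\ v\Big\rangle+\sum_i\langle(Bh)_i,v\rangle.\tag{20}$$

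The function $R_{j+1,\infty}h_j$ has spectrum in $\{|\xi|\in A_j\}$. By (T2) and (T1), the first term on the right is at most $C[\![h_j]\!]\,\|v\|_{p'}$ in modulus.

For $j\le i-2$, on the spectrum of $E_{j+1,i}h_j$ we have

$$M^{j-1}/2\le d_j\le d_{i-1}\le M^{j+1}/4.$$

So Lemma 3 applies to these terms, with $n=j$. Adding the term $j=i-1$ and using Lemma 2, we obtain

$$[\![(Bh)_i]\!]\le C[\![E_{j+1,i}h_j]\!]\le C\epsilon_M[\![h_j]\!].$$

Here $C$ depends on neither $M$ nor $v$. Fix $M$ so that $C\epsilon_M\le1/2$.

Each application of $B$ raises the lowest level present, so the iteration of (20) stops after finitely many steps. Summing the geometric series gives $|\sum_j\langle h_j,v\rangle|\lesssim[\![h_j]\!]\,\|v\|_{p'}$. Such $v$ are dense in $L^{p'}$. □

From now on $M$ is fixed, and constants may depend on it.

### 6.4 The low frequencies of the wavelet

Lemma 4 does not yet apply to wavelets, whose spectrum may reach the origin. Write $\psi(x/2)=\sum_lz_l\phi(x-l)$ and $m(u)=\sum_lz_le(-lu)$, so that

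$$2\mathcal F\psi(2u)=m(u)\mathcal F\phi(u).$$

From $z_l=\int\psi(x/2)\phi(x-l)dx$ we get $|z_l|\lesssim w(|l|/4)$. Hence the numbers $w_t=2^t\max_{l\in D_t}|z_l|$ are summable.

Following Beurling (1964), for a multiplier $\sigma=\mathcal Fk$ put

$$\mathcal A(\sigma)=\inf_v\Big(\int|k|^2/v\Big)^{1/2}.$$

Here $v$ runs over the positive even probability densities that are non-increasing on $[0,\infty)$. This quantity is invariant under dilation of $\sigma$. It is countably subadditive, by mixing densities and using Cauchy–Schwarz. The Cauchy density of scale $R$ gives

$$\mathcal A(\sigma)\lesssim R^{1/2}\|\sigma\|_2+R^{-1/2}\|\sigma'\|_2\qquad(R>0).\tag{21}$$

Moreover,

$$\mathcal A(\mathcal Fk_\alpha)\le1\text{ for all }\alpha\quad\Longrightarrow\quad[\![k_\alpha\star f_\alpha]\!]\lesssim[\![f_\alpha]\!].\tag{22}$$

Indeed, $|k_\alpha\star f_\alpha|^2\le2\,v_\alpha\star|f_\alpha|^2$ for suitable densities $v_\alpha$. For $p\ge2$, integrate against a non-negative $U\in L^{(p/2)'}$ and use $v_\alpha\star U\le\mathcal MU$. The case $p<2$ follows by duality.

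For $r\ge1$, put $\omega_r(u)=\chi(M^ru/4)-\chi(M^{r+1}u/4)$. This function is supported in $J_r=\{M^{-r-1}/2\le|u|\le M^{-r}\}$.

**Lemma 5.** $\sum_{r\ge1}\mathcal A(\omega_rm)^2<\infty$.

*Proof.* The second identity in (6) holds almost everywhere for any orthonormal wavelet. Also $\mathcal F\phi$ is continuous, with $|\mathcal F\phi(0)|=1$. So we can choose $u_0\in[1/2,1]$ such that the points $u_r=u_0M^{-r}\in J_r$ satisfy $\sum_r|m(u_r)|^2<\infty$.

Let $m_t(u)=\sum_{l\in D_t}z_le(-lu)$. Then

$$\omega_rm=m(u_r)\omega_r+\sum_t\sigma_{r,t},\qquad\sigma_{r,t}=\{m_t-m_t(u_r)\}\omega_r.$$

Since $\mathcal A(\omega_r)$ does not depend on $r$, the first term has square summable norms. By Minkowski's inequality, it remains to prove $\sum_r\mathcal A(\sigma_{r,t})^2\lesssim w_t^2$.

If $2^t\le M^r$, use $\|m_t'\|_\infty\lesssim2^tw_t$ and (21) with $R=M^r$. This gives $\mathcal A(\sigma_{r,t})\lesssim w_t2^tM^{-r}$. The squares of these bounds sum to $O(w_t^2)$.

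If $2^t>M^r$, apply (21) with $R=2^t$ to $\omega_rm_t$. Bound $|m_t(u_r)|$ by the Sobolev inequality on an interval of length $2^{-t-1}$ inside $J_r$. Together these give

$$\mathcal A(\sigma_{r,t})\lesssim2^{t/2}\|m_t\|_{L^2(J_r)}+2^{-t/2}\|m_t'\|_{L^2(J_r)}.$$

The $J_r$ have bounded overlap and lie in one period. By Parseval's identity, the squares again sum to $O(w_t^2)$. □

### 6.5 Proof of Theorem 1(a)

We first prove the upper bound in (9) for finite sums. Split the levels into residue classes modulo $H$. By dilation, it suffices to treat

$$f_j=\sum_kc_j(2k)\,\psi(M^j\cdot/2-k)\in\mathcal V_j,$$

where $c_j$ vanishes at odd integers. We must show that $\|\sum_jf_j\|_p\lesssim Q$, where $Q=[\![\mathrm{st}_jc_j]\!]$. The coefficient sequence of $f_j$ has transform $m\tilde c_j$.

For $r\ge1$, let $f_{j,r}\in\mathcal V_j$ have coefficient transform $\omega_rm\tilde c_j$ on $[-1/2,1/2]$. Put $f_{j,0}=f_j-\sum_{r\ge1}f_{j,r}$, the series converging in $L^2$.

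*The terms with $r=0$.* We have $\sum_{r\ge1}\omega_r(u)=\chi(Mu/4)$ for $u\ne0$, so $f_{j,0}\in\mathcal H_j$. Also $f_{j,0}=\sum_lc_j(l)\rho(M^j\cdot-l)$, where $\rho$ is a rapidly convergent combination of integer translates of $\psi(\cdot/2)$. Thus $\|\rho\|_*<\infty$. Lemmas 4 and 1 give $\|\sum_jf_{j,0}\|_p\lesssim Q$.

*The terms with $r\ge1$.* Put $a_r=\mathcal A(\omega_rm)+2^{-r}$, which is square summable by Lemma 5. Let $G_j=\sum_lc_j(l)\kappa(M^j\cdot-l)$. If we replace $\phi$ by $\kappa$ in the expansion of $f_{j,r}$, we obtain the image of $P_{j-r}G_j$ under the multiplier $(\omega_rm)(\xi/M^j)$. So (16), (22), (T2) and (15) give

$$[\![f_{j,r}/a_r]\!]\lesssim[\![P_{j-r}G_j]\!]\lesssim[\![G_j]\!]\lesssim Q.\tag{23}$$

On the spectrum of $f_{j,r}$ we have $d_j\in A_{j-r}$ and $d_j\le M^j/8$. Hence $E_{j,j}f_{j,r}=0$, and

$$f_{j,r}=R_{j,\infty}f_{j,r}+\sum_{i>j}E_{j,i}f_{j,r}.$$

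In what follows we truncate the sums in $r$ and $i$. The bounds do not depend on the truncation, so they pass to the limit by $L^2$ convergence and Fatou's lemma.

The function $R_{j,\infty}f_{j,r}$ has spectrum in $\{|\xi|\in A_{j-r}\}$. Group these functions by $n=j-r$. Then (T2), Cauchy–Schwarz in $r$, (T1) and (23) give

$$\Big\|\sum_{j,r}R_{j,\infty}f_{j,r}\Big\|_p\lesssim\Big[\!\Big[\sum_rR_{n+r,\infty}f_{n+r,r}\Big]\!\Big]\lesssim\Big(\sum_ra_r^2\Big)^{1/2}[\![f_{j,r}/a_r]\!]\lesssim Q.$$

For $i>j$, the function $E_{j,i}f_{j,r}$ lies in $\mathcal H_i$. On its spectrum $d_{i-1}\le M^j/4$, so that $d_{i-1}=d_j\in A_{j-r}$. Also $j-r\le i-2$. Apply in turn Lemma 4, Lemma 3, Cauchy–Schwarz in $r$, Lemma 2 and (23):

$$\Big\|\sum_{i,j,r}E_{j,i}f_{j,r}\Big\|_p\lesssim\Big[\!\Big[\sum_{j,r}E_{j,i}f_{j,r}\Big]\!\Big]\lesssim\Big[\!\Big[\sum_{r<i-n}E_{n+r,i}f_{n+r,r}\Big]\!\Big]\lesssim[\![E_{j,i}f_{j,r}/a_r]\!]\lesssim Q.$$

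This proves the upper bound in (9), for every $1<p<\infty$.

*The basis property.* By (T1), the sequence spaces normed by the right side of (9) for $p$ and $p'$ are dual to each other. The upper bound in $L^{p'}$ therefore shows that $f\mapsto(\langle f,\psi_{j,k}\rangle)$ is bounded from $L^p$ into the sequence space. This is the lower bound in (9).

Analysis followed by synthesis is the identity on $L^2\cap L^p$, hence on $L^p$. The unit vectors are an unconditional basis of the sequence space. So $(\psi_{j,k})$ is an unconditional basis of $L^p(\mathbb R)$.

*The periodic case.* Let $F=\sum\beta_{j,k}\Psi_{j,k}$ be a finite sum, and extend $\beta_{j,k}$ periodically in $k$. For an integer $L$, put

$$F_L=\sum_{I_{j,k}\subset[-L,L)}\beta_{j,k}\psi_{j,k}.$$

As the envelope is integrable, $\sup_{|x|\le L-R}|F(x)-F_L(x)|\to0$ as $R\to\infty$, uniformly in $L>R$. Apply the upper bound in (9) to $F_L$, take $p$th powers, divide by $2L$ and let $L\to\infty$. This gives the upper bound on $T$. The same duality argument, with the constant function treated separately, completes the proof. □
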